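\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{assm}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Cu}{\mathcal{C}_{\mathrm{use}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{An Asymptotically Optimal Linear Sensing/Communication Scheme:\\ Joint Source-Channel-Network Coding with Interference Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the delivery of $N$ sources, with $n$ samples each, temporal sparsity $k_1$ and spatial sparsity $k_2$, over a network that provides $m$ linear combinations per use in Gaussian noise of variance $\sigma^2$. Feizi and M\'edard reached distortion $D$ at every source with order $k_1k_2\log(n)\log(N)\,\sigma^2/(mD)$ network uses. We give a linear scheme with convex decoders that needs order $(k_1\log(en/k_1)+\log N)\,\sigma^2/(mD)$ uses, after a start-up cost that does not depend on $D$. Thus the factor $k_2$ leaves the noise term and the product of logarithms becomes a sum. This holds on every network that receives all sources with comparable gains. A converse shows that the new noise term has the optimal order, even among nonlinear schemes that spend the same energy. At low distortion, its leading constant is optimal among linear schemes whose encoders do not know the sparsifying bases. If the sources have a fixed power budget instead, a nonlinear variant makes the number of uses logarithmic in $1/D$.
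\end{abstract}

\section{Introduction}

Sensor readings are redundant both in time and across sensors. Compressive sensing lets a network exploit this with very simple nodes: sensors send random projections, relays send linear combinations, and only the receivers need a model of the data \cite{dcs,fme,qnc}. Feizi and M\'edard \cite{fm} built a joint source-channel-network code on this principle. Their main theorem states that every source is reconstructed within distortion $D$ after
\begin{equation}\label{eq:old}
\Cu=c\,\frac{k_1k_2\log(n)\log(N)}{m}\,\frac{\sigma^2}{D}
\end{equation}
uses of a network that satisfies a restricted eigenvalue (RE) condition. In this bound the temporal cost, the spatial cost and the cost of the noise multiply.

The closest later results that we know concern Kronecker and hierarchical measurements \cite{kron,roth,flinth,he}. Flinth et al.\ \cite{flinth} treat the same mixing model when only $k_2$ sources are nonzero. Their first theorem needs order $k_1k_2\log(n/k_1)\log(N/k_2)$ received symbols. Their second allows a smaller $m$, at a cost that is quadratic in $k_2$. The guarantees in this line of work control the error summed over all sources, so the bound they give for a single source still carries the factor $k_2$.

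Here we show that the spatial cost and the cost of the noise only add. Suppose that the network coding coefficients are fresh random signs at each use, and that $\log N\log\log N\le k_1\log(en/k_1)$. Then our main theorem gives
\begin{equation}\label{eq:new}
\Cu=O\!\left(\frac{k_1\log(en/k_1)}{m}\Big(m+k_2+\frac{\sigma^2}{D}\Big)\right).
\end{equation}
On other networks, including networks of rank one, only the part of the bound that is independent of $D$ changes. The leading term at low distortion is $2k_1\log(n/k_1)\sigma^2/(mD)$. We prove that a linear encoder that does not know the basis needs this many uses even when all other sources are silent.

The idea is that a coarse joint estimate suffices to separate the sources. A first phase finds such an estimate at a cost that is linear in $k_2$. In a second phase the sources use independent projections, and the receiver subtracts the interference that it can predict. The remainder is weaker than the channel noise and is independent of the projections of the source being decoded. Each source then sees a point-to-point channel.

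Several ingredients come from earlier work. Decoding jointly and then block by block appears in \cite{he}. Parallel interference cancellation is classical \cite{va}. Correcting a pilot estimate to control single coordinates is the idea of the debiased LASSO \cite{jm}, and Chen et al.\ \cite{cltz} obtain coordinatewise guarantees from order $k\log N$ samples for a single $k$-sparse vector under an unstructured random design. Randomizing the column signs of a fixed matrix follows \cite{kw}. For one source, the LASSO constant $2$ and the order of the lower bound are known \cite{oth,cd}. Refinement by folded analog symbols goes back to \cite{cw,bouf}. Our contribution is a distributed code in which all sources attain the one-source performance at once, together with its analysis on general networks.

Section \ref{sec:background} collects the known facts that we use. Section \ref{sec:main} describes the scheme and states the results, and Section \ref{sec:proofs} proves them. Section \ref{sec:conc} gives a summary.

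\section{Compressive Sensing Background}\label{sec:background}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|M\|_{2,1}=\sum_j\|M_j\|$, where $M_j$ is row $j$ of $M$. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line.

A matrix $G\in\R^{m\times N}$ satisfies the RE condition if $\|Gv\|^2/m$ is at least a constant times $\|v\|^2$ on a cone of nearly sparse vectors. The condition is usually verified through the somewhat stronger inequality
\begin{equation}\label{eq:re}
\|v\|\le\frac{\|Gv\|}{\sqrt{\gamma_0m}}+\frac{\|v\|_1}{4\sqrt r}\qquad\text{for all }v\in\R^N,
\end{equation}
where $\gamma_0\in(0,1]$ and $1\le r\le N$ is an integer. This inequality follows from a restricted isometry property of order $Cr$, and it holds with high probability for Gaussian matrices with $m\ge Cr\log N$ \cite{rwy,fr}.

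We use the following facts. Here $g$ and $B$ have independent standard Gaussian entries, $B$ is $T\times p$, and $\ell\ge1$. Each of (F1)--(F4) fails with probability at most $e^{-\ell}$.
\begin{itemize}
\item[(F1)] If $f$ is $\lambda$-Lipschitz, then $f(g)\le\E f(g)+\lambda\sqrt{2\ell}$ \cite{fr}.
\item[(F2)] For a fixed matrix $V$, $\|VB\|\le\|V\|_F+\|V\|(\sqrt p+\sqrt{2\ell})$. This is the Chevet--Gordon inequality \cite{lt} combined with (F1).
\item[(F3)] For a fixed set $\mathcal K$ of unit vectors, $\inf_{v\in\mathcal K}\|Bv\|\ge\sqrt{T-1}-\E\sup_{v\in\mathcal K}\ip gv-\sqrt{2\ell}$ (Gordon's theorem \cite{fr}).
\item[(F4)] If $T\ge C(p+\ell)$, then $\|Bu\|_1\ge T\|u\|/2$ and $\|Bu\|^2\le4T\|u\|^2$ for all $u$ \cite{pv,fr}.
\item[(F5)] Let $\varepsilon$ be a vector of independent uniform signs. Then $\Pr(\ip a\varepsilon>t)\le e^{-t^2/(2\|a\|^2)}$, and $\E e^{\lambda\ip a\varepsilon^2}\le2$ if $0\le\lambda\|a\|^2\le3/8$. If $f\ge0$ is convex and $\lambda$-Lipschitz, then $\Pr\big(f(\varepsilon)\le(\E f^2)^{1/2}-t\big)\le2e^{-ct^2/\lambda^2}$ (Talagrand's inequality \cite{lt}).
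\end{itemize}

We record one consequence of (F3). Let $\Phi\in\R^{n\times n}$ have singular values in $[1/\kappa_1,1]$, and put $L=\log(en/k_1)$. A centered Gaussian variable $z$ of variance at most one has $\E(|z|-\lambda)_+^2\le e^{-\lambda^2/2}$. Hence
\begin{equation}\label{eq:soft}
\E\sum_{j=1}^n\big(|(\Phi^Tg)_j|-\sqrt{2L}\big)_+^2\le k_1 .
\end{equation}
Splitting $\Phi^Tg$ at level $\sqrt{2L}$ shows that the expected supremum of $\ip g{\Phi\Delta}/\|\Phi\Delta\|$ over $\|\Delta\|_1\le s\|\Delta\|$ is at most $\kappa_1(s\sqrt{2L}+\sqrt{k_1})$. So a $T\times n$ Gaussian matrix satisfies, except with probability $e^{-\ell}$,
\begin{equation}\label{eq:gordon}
\|B\Phi\Delta\|\ge\Big(\sqrt{T-1}-\kappa_1\big(s\sqrt{2L}+\sqrt{k_1}\big)-\sqrt{2\ell}\Big)\|\Phi\Delta\|\quad\text{whenever }\|\Delta\|_1\le s\|\Delta\|.
\end{equation}

\section{Main Results}\label{sec:main}

We begin with a lemma on the cascade of a spatial basis, independent pre-coders and a network. The model, the scheme and the bounds on the number of network uses follow. All proofs are deferred to Section \ref{sec:proofs}.

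\subsection{Background Results}

The next definition contains all that we ask of a network. The parameter $r$ measures how many sources it can tell apart in one use, and $\rho m$ is the gain with which each source is received.

\begin{defn}\label{def:mix}
Let $G\in\R^{m\times N}$ be a fixed or random matrix whose columns satisfy $\|g_i\|^2\le m$. Let $\Sigma$ be a diagonal matrix of independent uniform signs, independent of $G$. For $r\ge1$ and $\gamma,\rho\in(0,1]$, we call $G$ $(r,\gamma,\rho)$-mixing if:
\begin{itemize}
\item[(M1)] $\E\exp(-r\|G\Sigma v\|^2/m)\le e^{-\gamma r}$ for every unit vector $v$.
\item[(M2)] For each $i$ there is a filter $u_i=u_i(G)\in\R^m$ with $\ip{u_i}{g_i}=1$ and $\|u_i\|^2\le1/(\rho m)$, such that $\E\exp(\gamma r\ip{u_i}{G\Sigma v}^2)\le2$ for every unit vector $v$ with $v_i=0$.
\end{itemize}
\end{defn}

Let $G_1,\dots,G_T$ be independent copies of such a matrix, and let $\Psi\in\R^{N\times N}$ have singular values in $[1/\kappa_2,1]$. With independent standard Gaussian vectors $b_{it}\in\R^p$, define
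\begin{equation}\label{eq:F}
\cF M=\frac1{\sqrt{mT}}\Big(G_t\big(\ip{b_{it}}{(\Psi M)_i}\big)_{i\le N}\Big)_{t\le T}\in\R^{mT},\qquad M\in\R^{N\times p}.
\end{equation}

\begin{lem}[Randomized Cascading Lemma]\label{lem:cascade}
There are $K_0,K\ge1$, depending only on $\gamma$ and $\kappa_2$, with the following property. Let $\ell\ge\log(eN)$ and $T\ge K_0(p+\ell)(1+k_2/r)$. Let $w\sim\mathcal N(0,\sigma^2I/(mT))$ be independent of $\cF$, and put $\xi_0=4\sigma(\sqrt p+\sqrt{2\ell})/\sqrt{mT}$. With probability at least $1-4Ne^{-\ell}$, the following holds for all $M$ with at most $k_2$ nonzero rows, all $\xi\ge\xi_0$, and all $d$ with $\|d\|\le\xi\sqrt{k_2}$. If $z=\cF M+w+d$, then every solution $\hat M$ of
\begin{equation}\label{eq:group}
\min_{M'}\ \tfrac12\|z-\cF M'\|^2+\xi\|M'\|_{2,1}
\end{equation}
satisfies $\|\hat M-M\|_F\le K\xi\sqrt{k_2}$.
\end{lem}

The cascading lemma of \cite{fm} assumes that the basis maps the RE cone into itself. Lemma \ref{lem:cascade} needs no relation between $\Psi$ and the network.

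\subsection{Problem Setup and Notation}

Source $i\le N$ holds $X_i\in\R^n$, and we write $x_i=X_i/\sqrt n$. The sources are fixed before the code is drawn. They are arbitrary apart from the following assumption.

\begin{assm}\label{assm}
There are invertible matrices $\Phi\in\R^{n\times n}$ and $\Psi\in\R^{N\times N}$, known to the receivers, such that:

1) $x_i=\Phi\eta_i$ with $\eta_i$ $k_1$-sparse, for every $i$;

2) $(\ip a{x_i})_{i\le N}=\Psi\mu$ with $\mu$ $k_2$-sparse, for every $a\in\R^n$.
\end{assm}

This is the source model of \cite{fm}, whose spatial condition we need only when all sources apply the same vector $a$. Let $\kappa_1,\kappa_2$ be the condition numbers of $\Phi,\Psi$, and scale both matrices to have norm one. If $\mathbf x$ is the matrix with rows $x_i^T$, then $\Psi^{-1}\mathbf x$ has at most $k_2$ nonzero rows. To see this, choose $a$ orthogonal to none of its nonzero rows.

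At use $t$, source $i$ sends a real number $y_{it}$, and a receiver observes
\[
Z_t=G_ty_t+W_t,\qquad W_t\sim\mathcal N(0,\sigma^2I_m).
\]
The $G_t$ are independent copies of a matrix $G$ with $\|g_i\|^2\le m$, which may be deterministic. We denote their columns by $g_{it}$. The receiver knows the $G_t$, and all terminals share a random seed. The seed, the $G_t$ and the $W_t$ are independent. The requirement is
\begin{equation}\label{eq:req}
\Pr\Big(\max_{i\le N}\tfrac1n\|X_i-\tilde X_i\|^2\le D\Big)\ge1-\epsilon
\end{equation}
for all sources that satisfy Assumption \ref{assm}. We treat one receiver. For multicast, divide $\epsilon$ by the number of receivers.

A bound on the number $\Cu$ of network uses is meaningful only at a given power. We call a scheme \emph{admissible} if $y_{it}$ is a function of $X_i$ and the seed, and
\begin{equation}\label{eq:power}
\frac1{\Cu}\sum_t\E y_{it}^2\le\frac1n\|X_i\|^2\qquad\text{for every }X_i .
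\end{equation}
This is the normalization behind (\ref{eq:old}). With projections whose entries have unit variance, the scheme of \cite{fm} has power $\|X_i\|^2$, and the argument there bounds $\|X_i-\tilde X_i\|^2$ by $D$. We have divided both by $n$. Finally, put
\[
L=\log\frac{en}{k_1},\qquad\ell=\log\frac{16N}{\epsilon},\qquad h=\big(\sqrt{k_1L}+\sqrt{k_1}+\sqrt\ell\big)^2\le5(k_1L+\ell),\qquad\tau^2=\frac{\sigma^2}{\rho m}.
\]

\subsection{Joint Source-Channel-Network Coding Scheme}

\begin{alg}\label{alg}
The scheme takes $T_1+T_2$ network uses and has five steps.
\begin{itemize}
\item {\bf Step 1 (Temporal Pre-Coding):} All sources compress their samples with the same random matrix.
\item {\bf Step 2 (Two-Phase Transmission):} Each source sends its own random projections, first of its compressed signal and then of its full signal.
\item {\bf Step 3 (Network Coding):} The network mixes the transmitted symbols linearly.
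\item {\bf Step 4 (Joint Decoding):} The receiver computes coarse estimates from the first phase.
\item {\bf Step 5 (Cancellation):} It removes the predicted interference from the second phase and decodes each source separately.
\end{itemize}
\end{alg}

{\bf Step 1 (Temporal Pre-Coding):} Let $p=\lceil C\kappa_1^2h\rceil$, and let $A\in\R^{p\times n}$ have independent $\mathcal N(0,1/p)$ entries. Source $i$ computes $Y_i=Ax_i$. The matrix with rows $Y_i^T$ equals $\Psi M$, where $M=\Psi^{-1}\mathbf xA^T$ has at most $k_2$ nonzero rows.

{\bf Step 2 (Two-Phase Transmission):} Source $i$ sends $\ip{b_{it}}{Y_i}$ in each of the first $T_1$ uses and $\ip{a_{it}}{x_i}$ in each of the next $T_2$ uses. All $b_{it}\in\R^p$ and $a_{it}\in\R^n$ are independent standard Gaussian vectors. The encoders are linear, and (\ref{eq:power}) holds with equality.

{\bf Step 3 (Network Coding):} We require that $G$ be mixing. This covers three broad families.

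\begin{ex}\label{ex}
Suppose that $\|g_i\|^2\le m$ for all $i$.

(a) Arbitrary networks. If $\|g_i\|^2\ge\rho m$ for all $i$, then $G$ is $(1,\rho/6,\rho)$-mixing.

(b) Sign networks. Let $G_{ji}=\Gamma_{ji}\varepsilon_{ji}$, with independent uniform signs $\varepsilon_{ji}$ and fixed link gains $|\Gamma_{ji}|\le1$ such that $\sum_j\Gamma_{ji}^2\ge\rho m$ for all $i$. Then $G$ is $(m,\rho/6,\rho)$-mixing.

(c) RE networks. A fixed $G$ that satisfies (\ref{eq:re}) is $(r,c\gamma_0,\gamma_0/2)$-mixing, where $c$ is an absolute constant.
\end{ex}

Family (a) includes a tree that merely adds its inputs. Family (b) is the first stage of the topology in \cite[Example 5]{fm}, with each source joined to at least a fraction $\rho$ of the relays and the signs redrawn at each use. A second stage with least singular value $\lambda$ can be inverted at the receiver, which at worst replaces $\sigma$ by $\sigma/\lambda$. The filter is $u_i=g_i/\|g_i\|^2$ in (a) and (b), and it is found by a convex program in (c).

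{\bf Step 4 (Joint Decoding):} The receiver solves (\ref{eq:group}) with $T=T_1$, $z=(Z_t)_{t\le T_1}/\sqrt{mT_1}$ and $\xi=\xi_0$. It sets $\hat Y=\Psi\hat M$ and $\hat x_i=\Phi\hat\eta_i$, where $\hat\eta_i$ solves
\begin{equation}\label{eq:sqrt}
\min_\eta\ \|\eta\|_1+8\kappa_1\sqrt{k_1}\,\|A\Phi\eta-\hat Y_i\| .
\end{equation}

{\bf Step 5 (Cancellation):} For each use of the second phase, let $u_{it}=u_i(G_t)$ and
\[
\zeta_{it}=\Big\langle u_{it},\,Z_t-\sum_{j\ne i}g_{jt}\ip{a_{jt}}{\hat x_j}\Big\rangle .
\]
Fix $\delta\in(0,1]$. The output is $\tilde X_i=\sqrt n\,\Phi\tilde\eta_i$, where $\tilde\eta_i$ solves
\begin{equation}\label{eq:lasso}
\min_\eta\ \frac1{2T_2}\sum_t\big(\zeta_{it}-\ip{a_{it}}{\Phi\eta}\big)^2+\xi_1\|\eta\|_1,\qquad\xi_1=(1+\delta)^2\tau\sqrt{2L/T_2}.
\end{equation}

Our main result bounds the number of uses that this scheme needs.

\begin{thm}\label{thm:main}
Let the network be $(r,\gamma,\rho)$-mixing, and let $D>0$, $\epsilon\in(0,1)$ and $\delta\in(0,1]$. For suitable $T_1$ and $T_2$, Algorithm \ref{alg} satisfies (\ref{eq:req}) with
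\begin{equation}\label{eq:main}
\Cu\le C\Big[\Big(1+\frac{k_2}r\Big)h+\ell\log\frac\ell\epsilon\Big]+2(1+\delta)^6\,\frac{\kappa_1^2\,h}{\rho\,m}\,\frac{\sigma^2}D,
\end{equation}
where $C$ depends only on $\gamma$, $\kappa_1$, $\kappa_2$ and $\delta$.
\end{thm}

The following converse allows arbitrary decoders.

\begin{thm}\label{thm:conv}
Let $\Psi=I$ and let $\Phi$ be orthogonal. Consider an admissible scheme, linear or not, that satisfies (\ref{eq:req}).

1) If $\epsilon\le1/10$, then, with an absolute constant $c$,
\begin{equation}\label{eq:conv}
\Cu\ge c\,\frac{k\,(k_1L+\log(N/k))}{m\log(1+25kD/\sigma^2)} .
\end{equation}
This holds for $k=1$ on every network, and for all $1\le k\le k_2$ on sign networks.

2) Suppose that some source has $\|g_i\|^2\le\rho m$ almost surely, and let $n/k_1\to\infty$ and $\epsilon\to0$. Then
\[
\Cu\ge\Big(\frac12-o(1)\Big)\frac{k_1L}{\rho m}\,\frac{\sigma^2}D .
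\]
If the encoders are linear and the same encoders serve every orthogonal $\Phi$, then $\frac12$ can be replaced by $2$.
\end{thm}

Together, the two theorems determine the optimum in the class of schemes considered in \cite{fm}.

\begin{cor}\label{cor}
Consider a deterministic network (with $r=1$) or a sign network (with $r=m$), where $\rho=\min_i\|g_i\|^2/m>0$ is fixed. Suppose that $n/k_1\to\infty$, $\epsilon\to0$, $\ell\log(\ell/\epsilon)=O(k_1L)$ and $1+k_2/r=o(\sigma^2/(mD))$. Among admissible linear schemes whose encoders serve all orthogonal $\Phi$ and $\Psi$, the least number of network uses is
\[
(2+o(1))\,\frac{k_1\log(n/k_1)}{\rho m}\,\frac{\sigma^2}D .
\]
\end{cor}

The converse uses the fact that, under (\ref{eq:power}), a weak source transmits weakly. If every source may spend a fixed power $P$, the dependence on $D$ improves exponentially. Let $\Lambda$ be the odd triangle wave with slopes $\pm1$, amplitude $\sqrt P$ and period $4\sqrt P$. Replace the second phase by rounds $j=1,\dots,J$ of $T_1$ uses each. In round $j$, source $i$ sends
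\begin{equation}\label{eq:fold}
y_{it}=\Lambda\big(2^{j-1}\ip{b_{it}}{Y_i}+\phi_{it}\big),
\end{equation}
with fresh $b_{it}$ and independent dithers $\phi_{it}$ that are uniform over a period. These symbols satisfy $y_{it}^2\le P$.

\begin{thm}\label{thm:fold}
Let the network be $(r,\gamma,\rho)$-mixing, let $0<D\le P$ and $J=\lceil\log_4(P/D)\rceil$, and compute $\ell$ and $h$ with $\epsilon/(J+1)$ in place of $\epsilon$. With the encoders (\ref{eq:fold}), a sequence of convex programs achieves (\ref{eq:req}) with
\[
\Cu\le C\,h\Big(1+\frac{k_2}r+\frac{k_2\sigma^2}{mP}\Big)\Big(1+\log\frac PD\Big),
\]
where $C$ depends only on $\gamma$, $\kappa_1$ and $\kappa_2$.
\end{thm}

\textit{Remarks:} In the comparisons below, $\gamma,\rho,\kappa_1,\kappa_2$ are constants, $\epsilon\le1/10$, $\ell\log(\ell/\epsilon)\le k_1L$ and $D\le\sigma^2$.
\begin{itemize}
\item On sign networks, (\ref{eq:main}) gives (\ref{eq:new}). It improves (\ref{eq:old}) by a factor of order at least $k_2\log N$ once $\sigma^2/D\ge m+k_2$.

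\item In \cite{fm}, each symbol is repeated until the receiver holds $m_2$ combinations, with $m_2$ of order $k_2\log N$. Such a block is one use of a network with $m_2$ rows. If its matrix satisfies (\ref{eq:re}) with $r=k_2$, then Theorem \ref{thm:main} needs $O\big(\frac{k_1L}m(k_2\log N+\sigma^2/D)\big)$ physical uses. If it satisfies only the cone form of the RE condition, its column norms are still bounded below. Example \ref{ex}(a) then gives a noise term of the same order, with a larger start-up cost.

\item The encoders of Algorithm \ref{alg} do not use $\Phi$, $\Psi$ or $G_t$. For fixed $T_1$ and $T_2$ they do not use $\sigma$ either, and the guaranteed distortion is proportional to $\sigma^2$. So the scheme keeps the structure independence and the graceful degradation of \cite{fm}.

\item By (\ref{eq:conv}) with $k=1$, the noise term in (\ref{eq:main}) has the optimal order on every network. On sign networks with $m\le k_2$, the whole bound is optimal up to a constant when $D\le\sigma^2/k_2$. For $\sigma^2/k_2<D\le\sigma^2$, taking $k=k_2$ shows that it is optimal up to a factor $O(\log(1+k_2))$. We do not close this gap.

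\item The converse is a worst case over $\Psi$, and particular bases may need fewer uses. Also, all sources transmit in our scheme. We do not study the on-off pre-coding that \cite{fm} offers for special $\Psi$.
\end{itemize}

\section{Proofs}\label{sec:proofs}

The statements are proved in the order in which they appeared.

\subsection{Proof of Lemma \ref{lem:cascade}}

We bound $\|\cF M\|$ from below for one matrix. We extend the bound to row-sparse matrices by random rounding, as in \cite{liv}, and to all matrices by Maurey's sampling argument, as in \cite{oli}. The last step is the usual analysis of the group LASSO \cite{lou}.

\emph{Matrices with one nonzero row.} Let $\psi_j$ be column $j$ of $\Psi$. On matrices supported on row $j$, the map $\cF$ acts as $V_jB$. Here $B$ is the $NT\times p$ matrix with rows $b_{it}^T$, and $V_j$ is block diagonal with blocks $G_t\,\mathrm{diag}(\psi_j)/\sqrt{mT}$. Each block has Frobenius norm at most $T^{-1/2}$, so $\|V_j\|_F\le1$ and $\|V_j\|\le T^{-1/2}$. By (F2), except with probability $Ne^{-\ell}$,
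\begin{equation}\label{eq:row}
\|\cF M\|\le2\|M\|_F\quad\text{for every $M$ with one nonzero row.}
\end{equation}

\emph{One fixed matrix.} Write $b_{it}=\varepsilon_{it}b'_{it}$, with independent signs $\varepsilon_{it}$ and standard Gaussian vectors $b'_{it}$. Except with probability $Ne^{-\ell}$, (F4) holds for each of the $N$ matrices with rows $(b'_{it})_{t\le T}$. Condition on such $b'$.

Fix $M$ such that $Y=\Psi M$ has $\|Y\|_F=1$, and put $v_t=(\ip{b'_{it}}{Y_i})_{i\le N}$. The triangle inequality and (F4) give
\[
\frac1T\sum_t\|v_t\|\ge\Big\|\Big(\frac1T\sum_t|\ip{b'_{it}}{Y_i}|\Big)_{i\le N}\Big\|\ge\frac12,\qquad\frac1T\sum_t\|v_t\|^2\le4 .
\]
By the Cauchy--Schwarz inequality, at least $T/64$ indices have $\|v_t\|\ge1/4$. Now $T\|\cF M\|^2=\sum_t\|G_t\Sigma_tv_t\|^2/m$, where $\Sigma_t=\mathrm{diag}(\varepsilon_{it})$, and the terms are independent. So (M1) gives $\E\exp(-16rT\|\cF M\|^2)\le e^{-\gamma rT/64}$. Put $c_1=2^{-11}\gamma/\kappa_2^2$. By Markov's inequality and homogeneity, every fixed $M$ satisfies
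\begin{equation}\label{eq:fixed}
\|\cF M\|^2\ge2^{-11}\gamma\|\Psi M\|_F^2\ge c_1\|M\|_F^2
\end{equation}
except with probability $e^{-\gamma rT/128}$.

\emph{Row-sparse matrices.} Let $s=\lceil512k_2/c_1\rceil$ and $\theta=\sqrt{c_1/2}$. Consider the matrices with at most $s$ nonzero rows, Frobenius norm at most $2$, and entries in $\theta(sp)^{-1/2}\mathbb Z$. Comparing volumes shows that there are at most $N^s(C/\theta)^{sp}$ of them. If $K_0$ is large enough, (\ref{eq:fixed}) holds for all of them except with probability $e^{-\ell}$. Fix an $\cF$ with this property and with (\ref{eq:row}).

Let $M$ have at most $s$ nonzero rows and $\|M\|_F=1$. Round its entries to adjacent grid points, independently and without bias. The result $M'$ lies in the above set, and $\E\|M'\|_F^2\ge1$. At most $sp$ rounding errors are nonzero. They are independent and centered, with variance at most $\theta^2/(4sp)$. Hence (\ref{eq:row}) gives
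\[
c_1\le\E\|\cF M'\|^2=\|\cF M\|^2+\E\|\cF(M'-M)\|^2\le\|\cF M\|^2+\theta^2 .
\]
So $\|\cF M\|^2\ge c_1/2$.

\emph{All matrices.} Given $M\ne0$, select row $j$ with probability $\|M_j\|/\|M\|_{2,1}$, rescale it to norm $\|M\|_{2,1}$, and set the other rows to zero. Let $M'$ be the average of $s$ independent such matrices. It has mean $M$ and at most $s$ nonzero rows. By the previous step and (\ref{eq:row}),
\[
\frac{c_1}2\|M\|_F^2\le\E\|\cF M'\|^2\le\|\cF M\|^2+\frac4s\|M\|_{2,1}^2 .
\]
With $K_1=\sqrt{2/c_1}$, this yields
\begin{equation}\label{eq:gre}
\|M\|_F\le K_1\|\cF M\|+\frac{\|M\|_{2,1}}{8\sqrt{k_2}}\qquad\text{for all }M .
\end{equation}

\emph{The decoder.} By (\ref{eq:row}) and (F1), all rows of $\cF^*w$ have norm at most $\xi_0/2$, except with probability $Ne^{-\ell}$. Let $\Delta=\hat M-M$. Since $M$ has at most $k_2$ nonzero rows, $\|M\|_{2,1}-\|\hat M\|_{2,1}\le2\sqrt{k_2}\|\Delta\|_F-\|\Delta\|_{2,1}$. Comparing the objective at $\hat M$ and at $M$ gives
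\[
\|\cF\Delta\|^2+\xi\|\Delta\|_{2,1}\le2\|d\|\|\cF\Delta\|+4\xi\sqrt{k_2}\|\Delta\|_F\le K_2\xi\sqrt{k_2}\|\cF\Delta\|+\frac\xi2\|\Delta\|_{2,1},
\]
where $K_2=2+4K_1$ and the second inequality uses (\ref{eq:gre}). Thus $\|\cF\Delta\|\le K_2\xi\sqrt{k_2}$ and $\|\Delta\|_{2,1}\le K_2^2\xi k_2/2$. Inserting these in (\ref{eq:gre}) proves the claim. The failure probabilities add up to at most $4Ne^{-\ell}$. \qed

\subsection{Proof of Example \ref{ex}}

Let $Q=\|\sum_i\varepsilon_if_i\|^2$, with fixed vectors $f_i$ and independent uniform signs. Then $\E Q^2\le3(\E Q)^2$. If $\E Q>0$, put $\theta=\min(\lambda\E Q,1)/3$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\begin{equation}\label{eq:lap}
\E e^{-\lambda Q}\le\E e^{-\theta Q/\E Q}\le1-\theta+\tfrac32\theta^2\le\exp\big(-\min(\lambda\E Q,1)/6\big).
\end{equation}
The outer inequality is trivial if $\E Q=0$.

(a) Condition on $G$. Then (\ref{eq:lap}) with $\lambda=1$ and $Q=\|G\Sigma v\|^2/m$ gives (M1). The filter $u_i=g_i/\|g_i\|^2$ has $\ip{u_i}{g_j}^2\le1/\rho$, so (F5) gives (M2).

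(b) The matrix $G\Sigma$ has the law of $G$, whose rows are independent. The numbers $\E(Gv)_j^2$ are at most one and add up to at least $\rho m$. Applying (\ref{eq:lap}) to each row gives (M1). For (M2), take the same filter and condition on $g_i$ and $\Sigma$. Then $\ip{u_i}{G\Sigma v}$ is a sum of independent signs whose squared coefficients add up to at most $\|u_i\|^2\le1/(\rho m)$, and (F5) applies.

(c) Let $F=G/\sqrt m$. Both sides of (\ref{eq:re}) are support functions of compact convex sets. Hence every unit vector $a$ can be written as
\begin{equation}\label{eq:dual}
a=F^Tu+d,\qquad\|u\|\le\gamma_0^{-1/2},\qquad\|d\|_\infty\le1/(4\sqrt r).
\end{equation}
Take for $a$ the $i$-th coordinate vector, so that $(F^Tu)_i\ge3/4$, and let $u_i=u/\ip u{g_i}$. Then $\|u_i\|^2\le2/(\gamma_0m)$ and $|\ip{u_i}{g_j}|\le1/(3\sqrt r)$ for $j\ne i$. So (F5) gives (M2).

For (M1), let $H$ index the $r$ largest entries, in magnitude, of the unit vector $v$. We show that $Q=\|F\Sigma v\|^2$ satisfies
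\begin{equation}\label{eq:ball}
\Pr(Q<\gamma_0/32)\le2e^{-c\gamma_0r}.
\end{equation}

Suppose first that $\|v_H\|^2\ge1/2$. Condition on the signs in $H$, and apply (\ref{eq:dual}) to $a=\Sigma v_H/\|v_H\|$. Then $\ip u{F\Sigma v}\ge\frac34\|v_H\|-\ip d{\Sigma v_{H^c}}$. By (F5), the last inner product exceeds $1/4$ with probability at most $e^{-r/2}$. Otherwise $\ip u{F\Sigma v}\ge1/4$, and so $Q\ge\gamma_0/16$.

Suppose next that $\|v_{H^c}\|^2>1/2$. The matrix $V=F\,\mathrm{diag}(v_{H^c})$ has $\|V\|_F\le1$. Let $\Pi$ be the orthogonal projection that removes its top $\lfloor r/4\rfloor$ left singular vectors, so that $\|\Pi V\|^2\le4/r$. The numbers $rv_i^2$, $i\notin H$, lie in $[0,1]$, and their sum lies in $[r/2,r]$. The polytope $\{\pi:0\le\pi_i\le1,\ \sum\pi_i\le r\}$ has integral vertices. So there is a random set $\mathcal J\subseteq H^c$, of size at most $r$, that contains each $i\notin H$ with probability $rv_i^2$. By (\ref{eq:re}), the column submatrix $F_{\mathcal J}$ has $|\mathcal J|$ singular values that are at least $\sqrt{\gamma_0/2}$. Since $I-\Pi$ has rank at most $r/4$,
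\[
r\|\Pi V\|_F^2=\E\|\Pi F_{\mathcal J}\|_F^2\ge\frac{\gamma_0}2\,\E\Big(|\mathcal J|-\frac r4\Big)\ge\frac{\gamma_0r}8 .
\]
Given the signs in $H$, the quantity $\|\Pi F\Sigma v\|$ is a convex, $(2/\sqrt r)$-Lipschitz function of the other signs. Its second moment is at least $\|\Pi V\|_F^2\ge\gamma_0/8$. Now (F5) gives (\ref{eq:ball}).

From (\ref{eq:ball}) we get $\E e^{-rQ}\le3e^{-c\gamma_0r}$. This proves (M1) when $\gamma_0r$ exceeds a large absolute constant. Otherwise (M1) follows from (\ref{eq:lap}) with $\lambda=r$, because $\E Q\ge\gamma_0/2$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Constants here may depend on $\gamma,\kappa_1,\kappa_2,\delta$. For large enough $C_1$ and $C_2$, take
\[
T_1=\Big\lceil C_1h\Big(1+\frac{k_2}r\Big)\Big\rceil,\qquad T_2=\Big\lceil\max\Big\{C_2h,\ \ell\log\frac\ell\epsilon,\ 2(1+\delta)^6\frac{\kappa_1^2h\tau^2}D\Big\}\Big\rceil .
\]
Their sum obeys (\ref{eq:main}).

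\emph{The coarse estimates.} We analyze (\ref{eq:sqrt}) as in \cite{pj}. Apply (\ref{eq:gordon}) to $\sqrt pA$ with $s=4\sqrt{k_1}$. By the choice of $p$, except with probability $e^{-\ell}$, we have $\|A\Phi\Delta\|\ge\|\Delta\|/(2\kappa_1)$ whenever $\|\Delta\|_1\le4\sqrt{k_1}\|\Delta\|$. With $\lambda=8\kappa_1\sqrt{k_1}$, it follows that
\[
4\sqrt{k_1}\|\Delta\|\le\|\Delta\|_1+\lambda\|A\Phi\Delta\|\qquad\text{for all }\Delta .
\]
Take $\Delta=\hat\eta_i-\eta_i$. Optimality in (\ref{eq:sqrt}) and the triangle inequality bound the right side by $2\sqrt{k_1}\|\Delta\|+2\lambda\|\hat Y_i-Y_i\|$. Therefore
\begin{equation}\label{eq:rowerr}
\|\hat x_i-x_i\|\le8\kappa_1\|\hat Y_i-Y_i\|\qquad\text{for all }i .
\end{equation}
Put $E_i=x_i-\hat x_i$ and $\nu^2=\sum_i\|E_i\|^2$. Lemma \ref{lem:cascade} with $d=0$ gives, except with probability $4Ne^{-\ell}$,
\begin{equation}\label{eq:coarse}
\nu^2\le64\kappa_1^2K^2k_2\xi_0^2\le C\,\frac{k_2h\sigma^2}{mT_1}\le\frac C{C_1}\,r\tau^2 .
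\end{equation}
Condition on a first phase for which this holds.

\emph{The noise after cancellation.} We have $\zeta_{it}=\ip{a_{it}}{x_i}+\omega_{it}$, where
\[
\omega_{it}=\ip{u_{it}}{W_t}+\chi_{it},\qquad\chi_{it}=\sum_{j\ne i}\ip{u_{it}}{g_{jt}}\ip{a_{jt}}{E_j}.
\]
The vector $\omega_i=(\omega_{it})_t$ is independent of $(a_{it})_t$. We claim that, with high probability,
\begin{equation}\label{eq:omega}
\|\omega_i\|\le(1+\delta)\tau\sqrt{T_2}\qquad\text{for all }i .
\end{equation}
Given the $G_t$, the variables $\ip{u_{it}}{W_t}$ are Gaussian and independent over $t$, with variance at most $\tau^2$. By (F1), they form a vector of norm at most $(1+\delta/2)\tau\sqrt{T_2}$ for every $i$, except with probability $Ne^{-\ell}$.

For the interference, let $\nu_t^2=\sum_j\ip{a_{jt}}{E_j}^2$ and $\nu_*=\max_t\nu_t$. We may assume $\nu>0$. By (F1), except with probability $e^{-\ell}+\epsilon/4$,
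\[
\sum_t\nu_t^2\le4T_2\nu^2,\qquad\nu_*\le\nu\Big(1+\sqrt{2\log(4T_2/\epsilon)}\Big).
\]
Also $\ell\log(4T_2/\epsilon)=\ell\log(T_2/\ell)+\ell\log(4\ell/\epsilon)\le CT_2$, so $\ell\nu_*^2\le CT_2\nu^2$.

Condition on the magnitudes $|\ip{a_{jt}}{E_j}|$. Their signs are uniform, independent, and independent of the $G_t$. Thus the $\chi_{it}$ are independent over $t$, and $\chi_{it}=\ip{u_{it}}{G_t\Sigma_tv}$ for a fixed $v$ with $v_i=0$ and $\|v\|\le\nu_t$. By (M2) and Jensen's inequality, $\E\exp(\gamma r\chi_{it}^2/\nu_*^2)\le2^{\nu_t^2/\nu_*^2}$. Markov's inequality now gives, for every $i$ and except with probability $Ne^{-\ell}$,
\[
\gamma r\sum_t\chi_{it}^2\le\sum_t\nu_t^2+\ell\nu_*^2\le CT_2\nu^2 .
\]
By (\ref{eq:coarse}), $\sum_t\chi_{it}^2\le(\delta/2)^2\tau^2T_2$ if $C_1$ is large enough. This proves (\ref{eq:omega}), outside an event of probability $(2N+1)e^{-\ell}+\epsilon/4$.

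\emph{The final estimates.} Fix $i$. Now condition only on the first phase and on a value of $\omega_i$ that obeys the bound in (\ref{eq:omega}). The matrix $B$ with rows $a_{it}^T$ is still standard Gaussian. Let $S$ be the support of $\eta_i$, and put
\[
\tau_1=\frac{(1+\delta)\tau}{\sqrt{T_2}},\qquad\lambda_1=\tau_1\sqrt{2L},\qquad w=\frac{\Phi^TB^T\omega_i}{T_2},\qquad R^2=\|w_S\|^2+\sum_{j\notin S}(|w_j|-\lambda_1)_+^2 .
\]
Then $\xi_1=(1+\delta)\lambda_1$, and $w$ has the law of $\Phi^Tg$ times a number that is at most $\tau_1$. By (\ref{eq:soft}), $\E R^2\le2k_1\tau_1^2$. Since $R$ is a $1$-Lipschitz function of $w$, (F1) gives $R\le\tau_1(\sqrt{2k_1}+\sqrt{2\ell})$ except with probability $e^{-\ell}$.

Let $\Delta=\tilde\eta_i-\eta_i$. By optimality in (\ref{eq:lasso}), the vector $w-\Phi^TB^TB\Phi\Delta/T_2$ is a subgradient of $\xi_1\|\cdot\|_1$ at $\tilde\eta_i$. Taking its inner product with $\Delta$ gives
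\begin{align}
\frac{\|B\Phi\Delta\|^2}{T_2}&\le\ip w\Delta+\xi_1\big(\|\eta_i\|_1-\|\tilde\eta_i\|_1\big)\nonumber\\
&\le R\|\Delta\|+\lambda_1\|\Delta_{S^c}\|_1+\xi_1\sqrt{k_1}\|\Delta\|-\xi_1\|\Delta_{S^c}\|_1\nonumber\\
&\le(1+\delta)\tau_1\sqrt{2h}\,\|\Delta\|-\delta\lambda_1\|\Delta_{S^c}\|_1 .\label{eq:basic}
\end{align}
The left side is nonnegative, and $\|\Delta_S\|_1\le\sqrt{h/L}\,\|\Delta\|$. Hence $\|\Delta\|_1\le s\|\Delta\|$ with $s=(3/\delta)\sqrt{h/L}$. If $C_2$ is large enough, (\ref{eq:gordon}) gives $\|B\Phi\Delta\|^2/T_2\ge\|\Phi\Delta\|^2/(1+\delta)$, except with probability $e^{-\ell}$. Combining this with (\ref{eq:basic}) and $\|\Delta\|\le\kappa_1\|\Phi\Delta\|$, we obtain
\[
\frac1n\|X_i-\tilde X_i\|^2=\|\Phi\Delta\|^2\le2(1+\delta)^4\kappa_1^2h\tau_1^2=2(1+\delta)^6\frac{\kappa_1^2h\tau^2}{T_2}\le D .
\]
Over all steps and all sources, the failure probability is at most $10Ne^{-\ell}+\epsilon/4<\epsilon$. \qed

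\subsection{Proofs of Theorem \ref{thm:conv} and Corollary \ref{cor}}

Write $T=\Cu$. By (\ref{eq:power}), a source that equals zero is silent.

\emph{Part 1.} There is a set $\mathcal P$ of $k_1$-sparse unit vectors with pairwise distances at least $1/2$ and $\log|\mathcal P|\ge ck_1L$. For $k_1\le n/8$, take normalized indicators of $(n/4k_1)^{k_1/2}$ sets of size $k_1$ whose pairwise intersections are smaller than $k_1/2$ \cite[Lemma 10.12]{fr}. For $k_1>n/8$, take a Gilbert--Varshamov code of relative distance $1/16$ in $\{\pm k_1^{-1/2}\}^{k_1}$.

Choose $k$ sources uniformly at random, give each an independent uniform value in $5\sqrt D\,\Phi\mathcal P$, and set the others to zero. Any two of these $\mathcal M=\binom Nk|\mathcal P|^k$ configurations differ by more than $2\sqrt D$ in some $x_i$. So the receiver identifies the configuration with probability at least $9/10$. By Fano's inequality, the mutual information between the configuration and the observations, given the seed and the $G_t$, is at least $\frac13\log\mathcal M$.

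In both cases of the statement, $\E\|G_ty_t\|^2\le m\,\E\|y_t\|^2$. The received signal energy is therefore at most $25mTkD$, and the mutual information is at most $\frac{mT}2\log(1+25kD/\sigma^2)$. This proves (\ref{eq:conv}).

\emph{Part 2.} Let only the source with $\|g_i\|^2\le\rho m$ be nonzero. Since $\sigma^2I-\tau^2g_{it}g_{it}^T\succeq0$, the observations can be simulated from the scalars $y_{it}+\tau w_t$, with independent standard Gaussian $w_t$. We give these scalars to the receiver.

Fix $\beta>1$ and an integer $U$ such that $f=1-(U+1)/(U\beta)>0$. Form $k_1$ disjoint blocks of $q=\lfloor n/k_1\rfloor$ coordinates, and note that $\log q\sim L$. In each block, let $\eta_i$ have one nonzero entry, of value $\alpha=\sqrt{\beta D/k_1}$, at an independent uniform position. Call a block \emph{found} if this position is among the $U$ entries of the estimate $\Phi^T\tilde X_i/\sqrt n$ that are largest in magnitude in that block. A block that is not found contributes at least
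\[
\min_a\big[(\alpha-a)^2+Ua^2\big]=\frac{\alpha^2U}{U+1}
\]
to the distortion. So distortion at most $D$ implies that at least $fk_1$ blocks are found.

For general encoders, take $\beta=2$. An estimate that is independent of $\eta_i$ finds at least $fk_1$ blocks with probability at most $2^{k_1}(U/q)^{fk_1}$. By data processing for relative entropy, the mutual information between $\eta_i$ and the estimate is at least
\[
(1-\epsilon)k_1\big(f\log(q/U)-\log2\big)-\log2=(f-o(1))k_1L .
\]
It is also at most $\sum_t\E y_{it}^2/(2\tau^2)\le TD/\tau^2$. Since $f\to1/2$ as $U\to\infty$, the first claim follows.

Now let the encoder be $x\mapsto A'x$, where $A'\in\R^{T\times n}$ depends only on the seed. We use a change of measure in the manner of \cite{ppv}. Fix any $\beta>1$, and suppose that $T\le2\beta^{-4}k_1\tau^2(\log q)/D$ along a subsequence. By (\ref{eq:power}), $\E\|A'\|_F^2\le nT$. So $\|A'\|_F^2\le\beta nT$ with probability at least $1-1/\beta$. Condition on such a seed, and draw $\Phi$ uniformly from the orthogonal group.

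Fix a block. Its contribution to the observation $A'\Phi\eta_i/\tau+w$ is $v=\alpha A'\varphi/\tau$, where $\varphi$ is uniform on the unit sphere. The matrix $\Omega=\E vv^T=\alpha^2A'A'^T/(n\tau^2)$ has $\mathrm{tr}\,\Omega\le2\beta^{-2}\log q$. Let $\mathbb Q$ be the law obtained by replacing $v+w$ with an independent $\mathcal N(0,I+\Omega)$ vector. Under $\mathbb Q$, the position in this block is independent of $\Phi$ and the observation, so the block is found with probability $U/q$. The log-likelihood ratio of the true law to $\mathbb Q$ is
\[
\imath=\tfrac12\log\det(I+\Omega)+\tfrac12\Big[v^T(I+\Omega)^{-1}v+2v^T(I+\Omega)^{-1}w-w^T\Omega(I+\Omega)^{-1}w\Big].
\]
Under the true law the bracket has mean zero, so $\E\imath\le\frac12\mathrm{tr}\,\Omega\le\beta^{-2}\log q$. Each of its three terms has variance at most $4\,\mathrm{tr}\,\Omega$. For the last two this is a direct Gaussian computation. The first equals $n\varphi^TV\varphi$, where the nonzero eigenvalues of $V$ are those of $\Omega(I+\Omega)^{-1}$, and $\mathrm{Var}(n\varphi^TV\varphi)\le2\,\mathrm{tr}\,V^2\le2\,\mathrm{tr}\,\Omega$. By Chebyshev's inequality,
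\[
\Pr(\text{the block is found})\le\Pr\big(\imath>\beta^{-1}\log q\big)+q^{1/\beta}\,U/q=o(1),
\]
uniformly over the blocks and over such seeds. By Markov's inequality, the probability that $fk_1$ blocks are found is $o(1)$. The scheme thus fails with probability at least $1-1/\beta-o(1)$, which contradicts $\epsilon\to0$. As $\beta>1$ was arbitrary, the second claim follows.

\emph{The corollary.} The lower bound is Part 2. The hypotheses imply $\ell=o(k_1L)$ and $h\sim k_1L\sim k_1\log(n/k_1)$. For each fixed $\delta$, they also make the first term of (\ref{eq:main}) negligible next to the second. The upper bound then follows from Example \ref{ex} and Theorem \ref{thm:main} by letting $\delta\to0$. \qed

\subsection{Proof of Theorem \ref{thm:fold}}

Let $K$ be as in Lemma \ref{lem:cascade}, and put
\[
\theta=\min\Big\{\frac1{32K^2},\frac1{8\kappa_1}\Big\},\qquad\xi=\frac{\theta\sqrt P}{2K\sqrt{k_2}},\qquad T=T_1=\Big\lceil C_1h\Big(1+\frac{k_2}r+\frac{k_2\sigma^2}{mP}\Big)\Big\rceil .
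\]
For large $C_1$, the lemma applies and $\xi\ge\xi_0$. We show by induction that after round $j$ the receiver has an estimate with
\begin{equation}\label{eq:ind}
\|\hat M-M\|_F\le2^{-j}\theta\sqrt P .
\end{equation}
For $j=0$, this is the lemma applied to the first phase.

Condition on the past of round $j$, and assume (\ref{eq:ind}) for $j-1$. Let $\beta=2^{j-1}$, $\hat Y=\Psi\hat M$ and $s_i=\beta\|Y_i-\hat Y_i\|$, so that $\sum_is_i^2\le\theta^2P$. Put
\[
\hat\phi_{it}=\beta\ip{b_{it}}{\hat Y_i}+\phi_{it},\qquad\Delta_{it}=\beta\ip{b_{it}}{Y_i-\hat Y_i}\sim\mathcal N(0,s_i^2),
\]
and define $d_{it}$ by $y_{it}=\Lambda(\hat\phi_{it})+\Lambda'(\hat\phi_{it})\Delta_{it}+d_{it}$.

The receiver knows $\hat\phi_{it}$. Modulo the period, $\hat\phi_{it}$ is uniform and independent of $b_{it}$. Hence the vectors $\Lambda'(\hat\phi_{it})b_{it}$ are independent and standard Gaussian. Let $\cF$ be the map (\ref{eq:F}) built from them. The receiver forms
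\[
z=\frac1{\sqrt{mT}}\Big(Z_t-G_t\big(\Lambda(\hat\phi_{it})\big)_{i\le N}\Big)_t+\cF(\beta\hat M)=\cF(\beta M)+w+d,
\]
where $w=(W_t)_t/\sqrt{mT}$, $d=(G_td_t)_t/\sqrt{mT}$ and $d_t=(d_{it})_{i\le N}$. It solves (\ref{eq:group}) and divides the solution by $\beta$. By Lemma \ref{lem:cascade}, this gives (\ref{eq:ind}) for $j$, provided that $\|d\|^2\le\theta^2P/(4K^2)$.

It remains to bound $d$. We always have $|d_{it}|\le2|\Delta_{it}|$. Moreover, $d_{it}=0$ unless a corner of $\Lambda$ lies between $\hat\phi_{it}$ and $\hat\phi_{it}+\Delta_{it}$. Given $\Delta_{it}$, this has probability at most $|\Delta_{it}|/(2\sqrt P)$. Therefore
\[
\E d_{it}^2\le2\,\E|\Delta_{it}|^3/\sqrt P\le4\theta s_i^2 .
\]
The $d_{it}$ are independent. They are also symmetric, because shifting $\hat\phi_{it}$ by half a period changes the sign of $d_{it}$. So $Q_t=\|G_td_t\|^2/m$ has mean at most $4\theta^3P$, and $\E e^{ad_{it}}=\E\cosh(ad_{it})\le e^{2a^2s_i^2}$ for all real $a$. With an independent standard Gaussian $g\in\R^m$ and $0\le8\lambda\theta^2P<1$,
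\[
\E e^{\lambda Q_t}=\E e^{\sqrt{2\lambda/m}\,\ip g{G_td_t}}\le\E\exp\Big(\frac{4\lambda}m\sum_is_i^2\ip g{g_{it}}^2\Big)\le(1-8\lambda\theta^2P)^{-1/2},
\]
where the last step is Jensen's inequality. The $Q_t$ are thus independent and subexponential at scale $C\theta^2P$. Bernstein's inequality \cite{fr} gives, except with probability $e^{-\ell}$,
\[
\|d\|^2=\frac1T\sum_tQ_t\le\theta^2P\big(4\theta+C\sqrt{\ell/T}\big)\le\frac{\theta^2P}{4K^2}
\]
for large $C_1$. This completes the induction.

After round $J$, the receiver applies (\ref{eq:sqrt}) to $\Psi\hat M$ and outputs $\tilde X_i=\sqrt n\,\hat x_i$. By (\ref{eq:rowerr}) and (\ref{eq:ind}), $\sum_i\|\hat x_i-x_i\|^2\le4^{-J}P\le D$. The failure probability is at most $5N(J+1)e^{-\ell}<\epsilon$, and the number of uses is $(J+1)T$. \qed

\section{Conclusions}\label{sec:conc}

We gave a joint source-channel-network code in which a coarse joint estimate is used to cancel the interference between sparse sources. Its analysis shows that
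\begin{itemize}
\item the spatial sparsity affects only a start-up cost, and the temporal and spatial logarithms add in the noise term;
\item no RE condition on the network is needed for this noise term, although good mixing lowers the start-up cost;
\item in the regime of Corollary \ref{cor}, the scheme is asymptotically optimal among structure-independent linear schemes, and within a factor $4+o(1)$ of every admissible scheme;
\item with a fixed power budget, folding the transmitted symbols makes the number of uses logarithmic in $1/D$.
\end{itemize}
The exact order of the optimum for $\sigma^2/k_2\ll D\le\sigma^2$ is not determined here.

\begin{thebibliography}{99}
\bibitem{dcs} D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, ``Distributed compressive sensing,'' arXiv:0901.3403.
\bibitem{fme} S. Feizi, M. M\'edard, and M. Effros, ``Compressive sensing over networks,'' in \emph{Proc. Allerton Conf.}, 2010.
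\bibitem{qnc} M. Nabaee and F. Labeau, ``Quantized network coding for sparse messages,'' arXiv:1201.6271.
\bibitem{fm} S. Feizi and M. M\'edard, ``A power efficient sensing/communication scheme: Joint source-channel-network coding by using compressive sensing,'' in \emph{Proc. Allerton Conf.}, 2011, arXiv:1110.0428.
\bibitem{kron} M. F. Duarte and R. G. Baraniuk, ``Kronecker compressive sensing,'' \emph{IEEE Trans. Image Process.}, vol. 21, 2012.
\bibitem{roth} I. Roth, M. Kliesch, A. Flinth, G. Wunder, and J. Eisert, ``Reliable recovery of hierarchically sparse signals for Gaussian and Kronecker product measurements,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{flinth} A. Flinth, B. Gro\ss, I. Roth, J. Eisert, and G. Wunder, ``Hierarchical isometry properties of hierarchical measurements,'' arXiv:2005.10379.
\bibitem{he} Y. He and G. Joseph, ``A hierarchical view of structured sparsity in Kronecker compressive sensing,'' arXiv:2409.08699.
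\bibitem{va} M. K. Varanasi and B. Aazhang, ``Multistage detection in asynchronous code-division multiple-access communications,'' \emph{IEEE Trans. Commun.}, vol. 38, 1990.
\bibitem{jm} A. Javanmard and A. Montanari, ``Confidence intervals and hypothesis testing for high-dimensional regression,'' \emph{J. Mach. Learn. Res.}, vol. 15, 2014.
\bibitem{cltz} Z. Chen, J. Li, K. Tian, and Y. Zhu, ``Separating oblivious and adaptive models of variable selection,'' arXiv:2602.16568.
\bibitem{kw} F. Krahmer and R. Ward, ``New and improved Johnson--Lindenstrauss embeddings via the restricted isometry property,'' \emph{SIAM J. Math. Anal.}, vol. 43, 2011.
\bibitem{oth} S. Oymak, C. Thrampoulidis, and B. Hassibi, ``The squared-error of generalized LASSO: A precise analysis,'' in \emph{Proc. Allerton Conf.}, 2013.
\bibitem{cd} E. J. Cand\`es and M. A. Davenport, ``How well can we estimate a sparse vector?'' \emph{Appl. Comput. Harmon. Anal.}, vol. 34, 2013.
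\bibitem{cw} B. Chen and G. W. Wornell, ``Analog error-correcting codes based on chaotic dynamical systems,'' \emph{IEEE Trans. Commun.}, vol. 46, 1998.
\bibitem{bouf} P. T. Boufounos, ``Hierarchical distributed scalar quantization,'' in \emph{Proc. SampTA}, 2011.
\bibitem{rwy} G. Raskutti, M. J. Wainwright, and B. Yu, ``Restricted eigenvalue properties for correlated Gaussian designs,'' \emph{J. Mach. Learn. Res.}, vol. 11, 2010.
\bibitem{fr} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{lt} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{pv} Y. Plan and R. Vershynin, ``Dimension reduction by random hyperplane tessellations,'' \emph{Discrete Comput. Geom.}, vol. 51, 2014.
\bibitem{liv} G. V. Livshyts, ``The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding,'' \emph{J. Anal. Math.}, vol. 145, 2021.
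\bibitem{oli} R. I. Oliveira, ``The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties,'' arXiv:1312.2903.
\bibitem{lou} K. Lounici, M. Pontil, S. van de Geer, and A. B. Tsybakov, ``Oracle inequalities and optimal inference under group sparsity,'' \emph{Ann. Statist.}, vol. 39, 2011.
\bibitem{pj} H. B. Petersen and P. Jung, ``Robust instance-optimal recovery of sparse signals at unknown noise levels,'' \emph{Inf. Inference}, vol. 11, 2022.
\bibitem{ppv} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\end{thebibliography}

\end{document}
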